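# A Short Convergence Proof for the Interpolatory Newton Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A short proof is given of Argyros's local convergence theorem for the interpolatory Newton method of order $n\ge3$ in a Banach space, with a misprint in its error constant corrected. The operator is $n$ times differentiable, with bounded second and $n$th derivatives, on a ball of radius $\Gamma$ about a simple zero. One identity for a Newton step, applied at two points, gives convergence, the error bounds and the asymptotic form of the error. The radius condition needed is $0\le\tilde A_2\Gamma\le1/3$, which is implied by the original condition $0\le\tilde A_2\Gamma\le1/(3+2a)$.

**RESUMEN**

Se presenta una demostración breve del teorema de convergencia local de Argyros para el método interpolatorio de Newton de orden $n\ge3$ en un espacio de Banach, corrigiendo una errata en su constante de error. El operador es $n$ veces diferenciable, con derivadas segunda y $n$-ésima acotadas, en una bola de radio $\Gamma$ centrada en un cero simple. Una sola identidad, aplicada en dos puntos, da la convergencia, las cotas de error y la forma asintótica del error. Basta la condición $0\le\tilde A_2\Gamma\le1/3$, que es consecuencia de la original.

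**Key words and phrases:** *Interpolatory Newton method, Banach space, local convergence, Taylor polynomial, order of convergence.*

**Math. Subj. Class.:** *65J15, 65H10, 49M15.*

## 1 Introduction

Let $X$ and $Y$ be real or complex Banach spaces, and let $F$ map a convex set $D\subseteq X$ into $Y$. We wish to compute a solution $\alpha$ of

$$F(x)=0 \tag{1.1}$$

at which $F'(\alpha)$ has a bounded inverse.

Fix integers $n\ge3$ and $k$ with $2^k\ge n$, the usual choice being $k=\lceil\log_2n\rceil$. Given an approximation $x_i$, form the Taylor polynomial

$$w_i(z)=\sum_{j=0}^{n-1}\frac1{j!}F^{(j)}(x_i)(z-x_i)^j. \tag{1.2}$$

The interpolatory Newton method $IN_n$ performs $k$ Newton steps on $w_i$:

$$z_0=x_i,\qquad z_{j+1}=z_j-w_i'(z_j)^{-1}w_i(z_j)\quad(0\le j<k),\qquad x_{i+1}=z_k. \tag{1.3}$$

The method and its first analysis are due to Traub and Woźniakowski [7], [8]; our description of their results relies on the account in [1]. Argyros [1, Theorem 2.3] refined their theorem by introducing a center-Lipschitz constant for $F'$. His proof, modelled on theirs, imports two other convergence theorems, one for Newton's method and one for the exact interpolatory iteration. It then locates each $z_{j+1}$ by solving an implicit fixed point equation on a set that shrinks with $j$.

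Here we prove that theorem without the two imported results, the implicit equations or the shrinking sets. The idea is to measure the inner iterates first from $\alpha$, which is only an approximate zero of $w_i$. A single inequality then confines all of them to a fixed set and proves that $x_i\to\alpha$, before $w_i$ is even known to have a zero. The same inequality, applied at the zero of $w_i$, gives order $n$.

The constants below, and the splitting of the error at the zero of $w_i$, are those of [1]. The identity (2.14) is the classical one for Newton's method (see [6]). Keeping a residual term in it is familiar from inexact Newton methods [3].

## 2 Local Convergence Analysis of Method (1.3)

Let $\Gamma>0$, and let $U\subseteq D$ and $U^*$ be the closed balls with center $\alpha$ and radii $\Gamma$ and $\Gamma/2$. For $F$ that is $n$ times Fréchet differentiable in $U$, put

$$A_j=\sup_{x\in U}\frac{\|F'(\alpha)^{-1}F^{(j)}(x)\|}{j!}\quad(j=2,n),\qquad A=\sup_{x\in U\setminus\{\alpha\}}\frac{\|F'(\alpha)^{-1}[F'(x)-F'(\alpha)]\|}{2\|x-\alpha\|}. \tag{2.1}$$

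As in [1], $A_2$ and $A_n$ are finite and $A_2\ne0$. The mean value inequality gives $a=A/A_2\in[0,1]$. Define

$$L=A_2+\binom n2A_n(2\Gamma)^{n-2},\qquad \Delta=1-A\Gamma-nA_n\left(\tfrac32\Gamma\right)^{n-1},\qquad \tilde A_2=\frac L\Delta, \tag{2.2}$$

and

$$F_j=\frac{(-1)^j}{j!}F'(\alpha)^{-1}F^{(j)}(\alpha)\quad(j=2,n).$$

We use only the following textbook facts [2], [5].

* *Taylor's theorem.* Let $G$ be $p$ times differentiable. If $\|G^{(p)}\|\le M$ on the segment $[u,v]$, then the Taylor polynomial of degree $p-1$ at $u$ approximates $G(v)$ within $M\|v-u\|^p/p!$. The one of degree $p$ has error $o(\|v-u\|^p)$ as $v\to u$ (Peano's form). For smooth $G$ we also use the integral form of the remainder.
* *The Banach lemma.* If $\|B-I\|\le1-m$ with $m>0$, then $B$ is invertible and $\|B^{-1}\|\le1/m$.
* *The contraction principle.* A contraction of a closed ball into itself has exactly one fixed point.

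**Theorem 2.1.** *Let $n\ge3$ and $2^k\ge n$, let $F$ be as above, and suppose that $x_0\in U$ and*

$$0\le\tilde A_2\Gamma\le\tfrac13. \tag{2.3}$$

*Then the iterates (1.3) are well defined, stay in $U$ and converge to $\alpha$. Each $w_i$ has exactly one zero $x_{i+1}^*$ in $U^*$. Write $e_i=\|x_i-\alpha\|$, $e_{i+1}^*=\|x_{i+1}^*-\alpha\|$ and $\rho_i=e_{i+1}^*/e_i$, with $\rho_i=0$ if $e_i=0$. For every $i\ge0$,*

$$e_{i+1}\le\frac{e_i^2}{2\Gamma}\le\frac{e_i}2, \tag{2.4}$$

$$e_{i+1}\le c_{i,n}e_i^n, \tag{2.5}$$

*where*

$$c_{i,n}=(1+\rho_i)^n\left\{\frac{A_n}{1-Ae_{i+1}^*}+\big[\tilde A_2(1+H_i)\big]^{2^k-1}\big[(1+\rho_i)e_i\big]^{2^k-n}\right\}, \tag{2.6}$$

$$0\le H_i:=\frac{Ae_i}{\Delta-Ae_i}\le\frac{ae_i}{2\Gamma}. \tag{2.7}$$

*Moreover, as $i\to\infty$,*

$$c_{i,n}\to A_n+\delta\tilde A_2^{\,n-1},\qquad \delta=\begin{cases}1,&2^k=n,\\0,&2^k>n,\end{cases} \tag{2.8}$$

*and*

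$$x_{i+1}-\alpha=F_n(x_i-\alpha)^n+b_{i,k}+o(e_i^n), \tag{2.9}$$

*where $b_{i,0}=x_i-\alpha$ and $b_{i,j+1}=F_2b_{i,j}^2$.*

*Proof.* Replacing $F$ by $F'(\alpha)^{-1}F(\alpha+\cdot)$, we may assume $\alpha=0$ and $F'(0)=I$. This normalization is standard; see, for example, [4]. Suppose $x=x_i\in U$, and write $e=e_i$ and $w=w_i$. Taylor's theorem gives

$$\|F^{(j)}(z)-w^{(j)}(z)\|\le j!\binom njA_n\|z-x\|^{n-j}\qquad(z\in U,\ j=0,1,2). \tag{2.10}$$

Together with (2.1) and (2.2), this yields

$$\|w(0)\|\le A_ne^n,\qquad \|w'-I\|\le1-\Delta\ \text{ on }U^*,\qquad \|w''\|\le2L\ \text{ on }U. \tag{2.11}$$

Put $m=\Delta-Ae$. Condition (2.3) says that $\Delta\ge3L\Gamma$, and (2.2) shows that $L-A_2\ge2A_n\Gamma^{n-2}$. Hence

$$\Delta\ge m\ge3L\Gamma-A_2\Gamma\ge2\Gamma\,(L+A_n\Gamma^{n-2})>0. \tag{2.12}$$

Let $S=U^*\cup\{x\}$. We have $\|w'-I\|\le1-m$ on $S$. On $U^*$ this follows from (2.11), and at $x$ it follows from $\|F'(x)-I\|\le2Ae\le A\Gamma+Ae\le1-m$. By the Banach lemma,

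$$\|w'(z)^{-1}\|\le1/m\qquad(z\in S). \tag{2.13}$$

So $N(z)=z-w'(z)^{-1}w(z)$ is defined on $S$. For $z\in S$ and $y\in U$, expanding $w(y)$ about $z$ gives

$$w'(z)\,(N(z)-y)=\int_0^1(1-t)\,w''(z+t(y-z))(y-z)^2\,dt-w(y), \tag{2.14}$$

and therefore

$$\|N(z)-y\|\le\frac{L\|z-y\|^2+\|w(y)\|}{m}. \tag{2.15}$$

*Convergence.* Take $y=0$. If $z\in S$ and $\|z\|\le e$, then (2.11), (2.12) and (2.15) give

$$\|N(z)\|\le\frac{Le^2+A_ne^n}{m}\le\frac{e^2}{2\Gamma}\le\frac e2 .$$

Thus $N$ maps $\{z\in S:\|z\|\le e\}$ into itself, and this set contains $z_0=x$. So all the $z_j$ exist and lie in it, and $x_{i+1}=z_k$ satisfies (2.4). By induction on $i$, the sequence $\{x_i\}$ is well defined, stays in $U$ and tends to $0$.

*Order.* By (2.11) and (2.12), the map $z\mapsto z-w(z)$ has Lipschitz constant $1-\Delta$ on $U^*$, and its value at $0$ has norm at most $A_ne^n\le\Delta\Gamma/2$. It is therefore a contraction of $U^*$ into itself. Its fixed point $x^*=x_{i+1}^*$ is the only zero of $w$ in $U^*$, and $e^*=\|x^*\|$ satisfies

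$$e^*\le A_ne^n/\Delta\le e/2. \tag{2.16}$$

Now $\|F(x^*)-x^*\|\le A(e^*)^2$ by (2.1), while $\|F(x^*)\|\le A_n(e+e^*)^n$ by (2.10). Since $1-Ae^*\ge\Delta>0$, we obtain

$$e^*\le\frac{A_n(e+e^*)^n}{1-Ae^*}. \tag{2.17}$$

Next take $y=x^*$ in (2.15). This gives $\|z_{j+1}-x^*\|\le(L/m)\|z_j-x^*\|^2$, where $L/m=\tilde A_2(1+H_i)$. Hence

$$\|z_k-x^*\|\le\big[\tilde A_2(1+H_i)\big]^{2^k-1}(e+e^*)^{2^k}. \tag{2.18}$$

Adding (2.17) and (2.18) proves (2.5). The bound (2.7) follows from $m\ge2A_2\Gamma$. Also $\rho_i\to0$ by (2.16) and $H_i\to0$ by (2.7), which proves (2.8).

*Asymptotic error.* Let $i\to\infty$, so that $e\to0$. By (2.10) and the continuity of $F'$ and $F''$, we have $w'=I+o(1)$ and $w''=2F_2+o(1)$ uniformly on the ball $\|z\|\le e$. This ball contains $x^*$ and all the $z_j$. So (2.14) with $y=x^*$ becomes

$$z_{j+1}-x^*=F_2(z_j-x^*)^2+o(\|z_j-x^*\|^2).$$

Since $z_0-x^*=x+o(e)$ by (2.16), induction on $j$ gives

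$$z_k-x^*=b_{i,k}+o(e^{2^k}). \tag{2.19}$$

Similarly $0=w(x^*)=w(0)+x^*+o(e^*)$, so $x^*=-w(0)+o(e^n)$. Let $P$ be the Taylor polynomial of $F$ of degree $n$ at $0$. Peano's form gives $F^{(j)}(x)=P^{(j)}(x)+o(e^{n-j})$ for $j<n$. The expansion of $P(0)=0$ about $x$ is exact, so

$$w(0)=\sum_{j=0}^{n-1}\frac{P^{(j)}(x)(-x)^j}{j!}+o(e^n)=-\frac{F^{(n)}(0)(-x)^n}{n!}+o(e^n).$$

Thus $x^*=F_nx^n+o(e^n)$. Adding (2.19) and using $2^k\ge n$ proves (2.9). ∎

**Remark 2.2.** Theorem 2.1 contains Theorem 2.3 of [1], subject to the correction in Remark 2.3.

* The hypothesis $0\le\tilde A_2\Gamma\le1/(3+2a)$ of [1] implies (2.3).
* Estimate (2.4) implies the bound $e_{i+1}\le(\frac12+\frac32\,2^{-k})e_i$ of [1].
* Estimate (2.7) implies $H_i=O(e_i)$ and $0\le H_i\le(3+2a)/2$.
* The remainder in (2.9) is $o(e_i^n)$, whereas [1] states $O(e_i^n)$.
* The number of inner steps is printed in [1] as $[\log 2n]$. We read this as $\lceil\log_2n\rceil$, and our theorem covers every $k$ with $2^k\ge n$.

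**Remark 2.3.** The constant (2.6) is the one derived in formula (2.41) of [1]. In the statement of the theorem there, formula (2.17) of [1], it is misprinted in two ways.

First, the last factor stands outside the bracket. For $2^k>n$ this would force $c_{i,n}\to0$, contrary to the limit asserted in the same theorem whenever $A_n>0$.

Second, the exponent $n$ on $1+\rho_i$ is missing, and it cannot be dropped. Take $n=4$, $k=2$, $\Gamma=1$, $F(x)=x+\varepsilon x^4$ on $\mathbf R$ and $x_0=-1$, with $\varepsilon>0$ small. Then $A_4=\varepsilon$, $\tilde A_2=O(\varepsilon)$ and

$$w_0(z)=z-\varepsilon(1+4z+6z^2+4z^3).$$

So $x_1^*=\varepsilon+4\varepsilon^2+O(\varepsilon^3)$, and (2.18) gives $e_1=\varepsilon+4\varepsilon^2+O(\varepsilon^3)$. The misprinted formula would bound $e_1$ by $\varepsilon+\varepsilon^2+O(\varepsilon^3)$.

The following example, based on the test function of [1], shows that (2.3) is strictly weaker than the earlier hypothesis.

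**Example 2.4.** Let $X=Y=\mathbf R$, $F(x)=\exp x-1$, $\alpha=0$ and $n=3$. Then

$$A_2=\frac{\exp\Gamma}2,\qquad A_3=\frac{\exp\Gamma}6,\qquad A=\frac{\exp\Gamma-1}{2\Gamma}.$$

For $\Gamma=1/4$ we find

$$\frac1{3+2a}=0.2096\ldots<\tilde A_2\Gamma=0.3136\ldots<\frac13 .$$

Hence Theorem 2.1 applies on $[-\frac14,\frac14]$, while the hypothesis of [1] fails for this radius.
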